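# A Doubly Exponential Cost of Occlusion in Online Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) under occlusion infers an expert's preferences over places that the learner cannot see. Incremental latent maximum entropy IRL does this online: it completes each trajectory when it arrives and keeps a running average of the completed features. We ask how deep into a hidden region such a learner can see. We answer for a corridor with $K$ hidden reward weights and experts near the uniform policy. Without occlusion, $K^{O(1)}$ trajectories suffice. Under occlusion, the best learner needs $16^K K^{\pm O(1)}$. The incremental method, started from the uniform policy with a first session of polynomial size, needs $\exp(16^K K^{\pm O(1)})$. Both occluded rates are proved from above and below. We also construct an expert that never enters the last cell. For a doubly exponential number of trajectories, the method predicts that this expert enters that cell about once per trajectory.

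## 1 Introduction

IRL explains an agent's observed behavior by a reward function [17]. A learner at a fixed vantage point sees only part of that behavior. When a guard walks around a corner and later returns, the length of the absence is the only evidence of what happened in between. Latent maximum entropy (LME) IRL [8] uses this evidence by averaging over the possible hidden paths.

Arora, Doshi and Banerjee [1, 2] introduced I2RL, a framework for learning in successive sessions, together with an incremental form of LME. Their guarantees concern the likelihood of the demonstration. In their experiments the learner watches guards whose turn-around points it does not know, and the incremental method is about as accurate as the batch method. Fast statistical rates are now known for IRL with fully observed trajectories [18]. Under occlusion, we know of no result on how the required data grow with the *depth* of the hidden region, or on whether incremental learning changes that growth.

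In this paper, we answer both questions for a hidden corridor near the uniform policy. Occlusion costs one exponential, and incremental LME costs a second. The longest corridor that can be learned from $n$ trajectories is as follows.

| Learner | Corridor length |
|---|---|
| Without occlusion | $n^{\Omega(1)}$ |
| Best learner under occlusion | $(1+o(1))\log_{16} n$ |
| Incremental LME | $(1+o(1))\log_{16}\log n$ |

Rare visits are not the cause, since the uniform policy makes each forward move once per trajectory on average. The online setting is not the cause either, since another I2RL method attains the optimal rate with polynomially many counters.

## 2 Background on IRL

### 2.1 Maximum Entropy IRL

Let $\phi(X)\in\mathbb R^K$ be the feature counts of a trajectory $X$. Under deterministic dynamics, maximum entropy IRL [20] models an expert with reward weights $\theta$ by

$$\Pr(X;\theta)=e^{\theta\cdot\phi(X)}/Z(\theta).$$

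It chooses $\theta$ to match the empirical feature expectations. We use the undiscounted version, in which trajectories end at a terminal state and the weights are unconstrained. The formulation in [1] discounts features over trajectories of bounded length.

### 2.2 IRL under Occlusion

When only a portion $Y$ of $X$ is observed, LME alternates two steps. The E-step replaces $\phi(X)$ by its conditional expectation given $Y$, and the M-step matches the result. Incremental LME [1, Eq. 4] applies the E-step only to new trajectories. It averages the outcome with the stored feature expectations, giving every trajectory equal weight.

This is online EM with harmonic step sizes. Titterington [19] and Cappé and Moulines [9] show that such steps give the usual $n^{-1/2}$ rate under a condition on the information matrices. Harmonic steps can also give very small convergence exponents on convex problems [16]. These results suggest slow learning when much information is missing. They do not quantify the information lost to occlusion, and they do not give finite-time bounds for our nonconvex likelihood.

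Recovering a walk from its exit or return times is a classical inverse problem, with uniqueness results for diffusions, trees and other graphs [3, 7, 10]. Benjamini et al. [6] estimate the spectral gap of a node-transitive graph from polynomially many returns. Exponential ill-conditioning of the associated Hankel matrices is also well known [5]. Our contribution is the exact exponential base for the corridor and matching doubly exponential bounds for the incremental method.

## 3 Incremental IRL in an Occluded Corridor

### 3.1 Framework

**Definition 1 (Corridor).** The cells are $0,1,\dots,d$, where $d=K+1$. Only cell $0$ is visible. A trajectory starts in cell $1$, moves left or right at each step, and ends on reaching $0$. In cell $d$ it must move left. For $1\le k\le K$, feature $\phi_k$ counts the moves from $k$ to $k+1$.

A trajectory has $2Y+1$ steps, where $Y=\phi_1+\dots+\phi_K$. The learner therefore observes exactly $Y$. Trajectories are independent.

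We index experts by their feature expectations. Given $c\in(0,\infty)^K$, put $c_0=1$, $c_d=0$ and

$$p_k=\frac{c_k}{c_{k-1}+c_k},\qquad q_k=1-p_k,\qquad w_k=p_kq_{k+1}.$$

The policy that moves right from $k$ with probability $p_k$ gives $X$ probability $q_1\prod_k w_k^{\phi_k(X)}$. It is thus the maximum entropy expert with $\theta_k=\log w_k$. Balancing the crossings of each edge gives $\mathbb E_c\phi=c$. The mean determines the parameter in a minimal exponential family, so this is also the expert that the M-step returns for the statistic $c$. We write $P_c$ for its law of $Y$.

**Definition 2 (Uniform and short experts).** The *uniform expert* has $c=\mathbf 1=(1,\dots,1)$ and chooses uniformly among the available moves. A *short expert* is a maximum entropy expert on cells $0,\dots,d'$ for some $1\le d'\le K$. It never enters the last cell, so $c_K=0$.

**Definition 3 (Session).** Session $i$ receives observations $Y_{i,1},\dots,Y_{i,m_i}$ and computes

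$$c^i=c^{i-1}+\eta_i\Big(\frac1{m_i}\sum_{j=1}^{m_i}\mathbb E_{c^{i-1}}[\phi\mid Y_{i,j}]-c^{i-1}\Big).\tag{1}$$

The sizes $m_i$ and steps $\eta_i\in(0,1]$ are deterministic. A session with $m_i=1$ may recompute (1) any number of times, using its latest output in the conditional expectation. *Incremental LME* takes $c^0=\mathbf 1$ and $\eta_i=m_i/n_i$, where $n_i=m_1+\dots+m_i$.

Recomputation covers the repeated E- and M-steps that [1] allows in its single-trajectory sessions. If a coordinate of $c^i$ ever vanishes, the run may be continued arbitrarily.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or sequence.

**Definition 4 (Sample complexity).** Fix a constant $a$ and let $\mathcal C_a=\{c:\|c-\mathbf 1\|\le K^{-a}\}$. A learner *succeeds* with $n$ trajectories if, for every expert $c_E\in\mathcal C_a$, its estimate is within $K^{-a}/4$ of $c_E$ with probability at least $3/4$. Its sample complexity is the least such $n$.

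Near $\mathbf 1$, the maps between $c$ and $\theta$ have polynomial Lipschitz constants, by (7) below. The task therefore amounts to learning the reward weights to inverse polynomial accuracy.

We write $\mathrm{poly}$ for a positive quantity bounded by an absolute power of $K$, which may change between occurrences. We always take $K$ sufficiently large. Let $\mathcal N=\mathcal C_{b_0}$ for a sufficiently large absolute constant $b_0$. For a sequence $f$, define

$$\|f\|_c^2=\sum_{y\ge0}\frac{f(y)^2}{P_c(y)}.$$

For a law $P$, the quantity $\|P-P_c\|_c^2$ is the chi-square divergence, so it is at least $\mathrm{KL}(P\|P_c)$.

### 3.2 Methods

We state and discuss the results here. Full proofs are in the supplementary material.

#### 3.2.1 Counting Durations

The *counting learner* records how often each value $Y\le K^4$ has occurred. Let $\hat P$ be these empirical frequencies, extended by zero. It outputs a $c\in\mathcal C_a$ minimizing $\|\hat P-P_c\|$. This is an I2RL method, since a session passes on only its counters and the number of trajectories. The first lemma bounds the differences it must resolve.

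**Lemma 1 (Resolution).**

(a) *For $c,c'\in\mathcal N$, $\ \|P_c-P_{c'}\|\ge 4^{-K}\|c-c'\|/\mathrm{poly}$.*

(b) *The law $P$ of every short expert satisfies $\|P-P_{\mathbf 1}\|\ge 4^{-K}/d^2$.*

The next lemma shows that the base $4$ cannot be improved. Its construction uses multipoint Padé approximation, in the manner of Gonchar and López [12].

**Lemma 2 (Look-alike experts).** *There is a continuous path of experts $c(s)$, $s\in[0,\infty]$, such that $c(\infty)=\mathbf 1$, $c(0)$ is short, and*

$$\|P_{c(s)}-P_{\mathbf 1}\|_c\le \mathrm{poly}\cdot4^{-K}\qquad\text{for all } s \text{ and all } c\in\mathcal N.$$

Together, the lemmas determine the cost of occlusion.

**Theorem 1 (Cost of occlusion).** *For every sufficiently large constant $a$ there is a constant $C$ such that:*

(i) *Without occlusion, the empirical feature expectation has sample complexity at most $K^C$.*

(ii) *Under occlusion, every learner has sample complexity at least $16^K/K^C$. That of the counting learner is at most $16^KK^C$.*

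(iii) *The same two bounds hold for the number of trajectories needed to test the uniform expert against all short experts, with error probabilities at most $1/4$.*

#### 3.2.2 Incremental Latent MaxEnt

A weak signal does not by itself make (1) slow. The sampling noise in early sessions is far larger than $4^{-K}$, and the nonlinear dynamics might amplify it over a very long run. We rule this out with a weak form of convexity. It is related to the tangential cone condition of Hanke et al. [13], and to the quasi-convexity that Hardt et al. [14] found in the coefficients of transfer functions.

**Lemma 3 (Straight directions).** *For $c,\bar c\in\mathcal N$ there is $\xi\in\mathbb R^K$ with $\|\xi-(c-\bar c)\|\le\mathrm{poly}\cdot\|c-\bar c\|^2$ such that the directional derivative $\partial_\xi P_c$ satisfies*

$$\|\partial_\xi P_c-(P_c-P_{\bar c})\|_c\le\tfrac14\|P_c-P_{\bar c}\|_c.$$

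The error here is relative, so the lemma remains useful when the two laws are exponentially close. It lets us adapt a standard potential function for convex gradient descent [4] to the varying metric of EM [15].

**Lemma 4 (Confinement).** *There is an absolute constant $b>b_0$ such that the following holds with $L=K^b$. Let $\|\bar c-\mathbf 1\|\le1/L$ and $0<r\le1/L$. Suppose that the observations have a law $P$ with*

$$\sup_{c\in\mathcal N}\|P-P_{\bar c}\|_c\le\delta\le1.$$

*Run $N$ sessions from a deterministic $c^0$, and put*

$$V(c)=\mathrm{KL}(P\|P_c),\qquad \tau_i=8+\sum_{j\le i}\eta_j,\qquad \nu=\sum_{i\le N}\frac{\tau_i\eta_i^2}{m_i}.$$

*Then $\|c^i-\bar c\|^2+\tau_iV(c^i)\le r^2$ for all $i\le N$, except with probability at most*

$$L\Big(\frac{\|c^0-\bar c\|^2+\delta^2\tau_N+\nu}{r^2}+r^2\log\tau_N\Big).$$

Nonlinearity enters only through $r^2\log\tau_N$, so the lemma applies for exponentially large $\tau_N$. For incremental LME, $\tau_N$ is itself only logarithmic in the number of trajectories. This gives the second exponential.

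**Theorem 2 (A missed turn-around).** *There is an absolute constant $C$ with the following property. Let incremental LME observe the short expert $c(0)$, with any session sizes such that $m_1\ge K^C$. With probability at least $1-1/K$,*

$$\|c^i-\mathbf 1\|\le 1/K\qquad\text{and}\qquad \mathrm{KL}(P_{c(0)}\|P_{c^i})\le 1/K$$

*for every session with $n_i\le\exp(16^K/K^C)$.*

Taking $\bar c$ to be the true expert in Lemma 4 gives a matching upper bound.

**Theorem 3 (Cost of incremental LME).** *For every sufficiently large constant $a$ there is a constant $C$ such that:*

(i) *Incremental LME with $m_1=\lceil K^C\rceil$ and $m_i=1$ thereafter has sample complexity between*

$$\exp(16^K/K^C)\qquad\text{and}\qquad\exp(16^KK^C).$$

*The lower bound holds for all session sizes with $m_1\ge K^C$.*

(ii) *With $c^0=\mathbf 1$, all $m_i=1$, and a suitable constant step, (1) has sample complexity at most $16^{3K}K^C$.*

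## 4 Implications for Patrolling

In Theorem 2 the guard never enters the last cell, so an intruder would be safe there. The learner nevertheless predicts at least $1-1/K$ entries per trajectory. Its expected log-likelihood loss stays small throughout, so a likelihood guarantee of that size would not expose the mistake. By Theorem 1(iii), the same data refute the uniform policy after singly exponentially many trajectories.

Theorem 3(ii) traces the extra cost to the equal weighting of old and new completions. Discounting old completions geometrically removes one exponential, with the same E-step and the same $K$ stored numbers.

The assumption on the first session cannot simply be dropped. If all its trajectories have $Y<K$, then $c^1_K=0$, and no later E-step can impute a visit to the last cell.

## 5 Concluding Remarks

Near the uniform policy, $n$ trajectories suffice to learn a hidden corridor of length about $\log_{16}n$, whereas incremental LME reaches only about $\log_{16}\log n$. Counting durations closes this gap within I2RL.

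Our bounds for incremental LME assume a uniform initial policy, exact E- and M-steps, and a single E-step in each session with several trajectories. They do not cover a first session that runs batch EM to convergence. Other initial policies, and hidden regions with several entrances, remain open.

## Supplementary Material

We enlarge $b_0$ finitely many times below. This shrinks $\mathcal N$ and preserves all earlier bounds. The Chebyshev polynomials of the first and second kinds are $T_n$ and $U_n$.

### A. Generating functions

Identify a sequence $f$ with the function $f(\lambda)=\sum_y f(y)\lambda^{-2y-1}$, and write $F_c$ for the function of $P_c$. Let $J_c$ be the symmetric tridiagonal $d\times d$ matrix with zero diagonal and off-diagonal entries $\sqrt{w_k}$. Summing over paths gives

$$P_c(y)=q_1e_1^\top J_c^{2y}e_1,\qquad F_c(\lambda)=q_1e_1^\top(\lambda-J_c)^{-1}e_1.$$

The eigenvalues $\lambda_1(c)>\dots>\lambda_d(c)$ lie in $(-1,1)$ and are symmetric about $0$. The same statements hold for short experts, with a smaller matrix.

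Define polynomials $Q_k=Q_k^c$ by $Q_d=1$, $Q_{d-1}=\lambda$ and

$$c_{k-1}Q_{k-1}+c_kQ_{k+1}=\lambda(c_{k-1}+c_k)Q_k\qquad(1\le k\le K).$$

Each $Q_k$ has degree $d-k$, has the parity of its degree, and satisfies $Q_k(1)=1$. First-step analysis gives $F_c=Q_1/Q_0$. The zeros of $Q_0$ are the eigenvalues of the transition matrix on the hidden cells, which is similar to $J_c$. Hence

$$Q_0^c(\lambda)=\prod_j\frac{\lambda-\lambda_j(c)}{1-\lambda_j(c)}.$$

For $c=\mathbf 1$ we have $Q_k=T_{d-k}$ and

$$F_{\mathbf 1}=\frac{T_{d-1}}{T_d}=\sum_{j=1}^d\frac{\rho_j}{\lambda-\lambda_j},\qquad \lambda_j=\cos\alpha_j,\quad\alpha_j=\frac{(2j-1)\pi}{2d},\quad \rho_j=\frac{\sin^2\alpha_j}{d}=\frac{d}{T_d'(\lambda_j)^2}.$$

Put $g=1-\lambda_1\in[d^{-2},2d^{-2}]$ and $\mathcal A=\{\lambda\in\mathbb C:1-0.6g\le|\lambda|\le1\}$.

**Norms.** By Weyl's inequality, $|\lambda_j(c)-\lambda_j(c')|=O(\|c-c'\|)$ on $\mathcal N$. We may therefore assume that $|\lambda_j(c)-\lambda_j|\le g/10$. Every eigenvalue is then at distance at least $0.3g$ from $\mathcal A$. Comparing the products factor by factor gives

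$$\sup_{\mathcal A}\big|Q_0^{c'}/Q_0^c-1\big|\le\mathrm{poly}\cdot\|c-c'\|\qquad(c,c'\in\mathcal N).\tag{2}$$

In the same way, the leading coefficient of $Q_0^c$ is at most $2^{K+1}$, twice that of $T_d$.

At $c=\mathbf 1$, the top eigenvalue has weight $\rho_1\ge d^{-3}$ and is at distance at least $g$ from the others. Its eigenvector is thus polynomially Lipschitz in $c$, and its weight stays above $1/\mathrm{poly}$ on $\mathcal N$. Consequently,

$$\lambda_1(c)^{2y}/\mathrm{poly}\le P_c(y)\le\lambda_1(c)^{2y}\qquad(c\in\mathcal N).\tag{3}$$

In particular, the first twelve moments of $P_c$ are at most $\mathrm{poly}$. Parseval's identity also gives the following fact.

**(N)** If $c\in\mathcal N$ and $f$ is analytic on $|\lambda|\ge1-0.6g$, then $\|f\|_c$ is within a factor $\mathrm{poly}$ of the root mean square of $|f|$ on the circle $|\lambda|=\sqrt{\lambda_1(c)}$. This circle lies in $\mathcal A$.

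**A perturbation identity.** For $Q=Q^c$ and $\tilde Q=Q^{c'}$, set

$$\beta_k=\lambda(Q_k\tilde Q_k+Q_{k+1}\tilde Q_{k+1})-Q_k\tilde Q_{k+1}-Q_{k+1}\tilde Q_k,\qquad A_{c,c'}v=\sum_{k=1}^Kv_k\beta_k.$$

Collecting the coefficient of each $\tilde Q_k$ and using the recurrence gives $\sum_{k=0}^Kc_k\beta_k=\tilde Q_0(\lambda Q_0-Q_1)$. Symmetrically, $\sum_{k=0}^Kc'_k\beta_k=Q_0(\lambda\tilde Q_0-\tilde Q_1)$. Subtracting,

$$F_c-F_{c'}=-\frac{A_{c,c'}(c-c')}{Q_0^cQ_0^{c'}},\qquad \partial_vF_c=-\frac{A_{c,c}v}{(Q_0^c)^2}.\tag{4}$$

The map $A_{c,c'}$ takes values in the $K$-dimensional space $\mathcal W$ of odd polynomials of degree at most $2K+1$ that vanish at $\pm1$. Give $\mathcal W$ the supremum norm on $[-1,1]$. Markov's inequality $\|W'\|_\infty\le(\deg W)^2\|W\|_\infty$ implies

$$|W(x)|\le(2K+1)^2(1-x^2)\|W\|_\infty\qquad(W\in\mathcal W,\ |x|\le1).\tag{5}$$

We claim that on $\mathcal N\times\mathcal N$,

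$$A_{c,c'}\text{ is poly-Lipschitz in }(c,c')\quad\text{and}\quad\|A_{c,c'}^{-1}\|\le\mathrm{poly}.\tag{6}$$

Variation of constants in the recurrence gives

$$Q_k=T_{d-k}+\sum_{j=k+1}^KU_{j-k-1}\Big(1-\frac{c_j}{c_{j-1}}\Big)(Q_{j+1}-\lambda Q_j).$$

Since $|U_n|\le n+1$ on $[-1,1]$, the number $M=\max_k\|Q_k\|_\infty$ satisfies $M\le1+O(K^2\|c-\mathbf 1\|)M$. So $M\le2$ on $\mathcal N$. Subtracting the formulas for $c$ and $c'$ then gives $\max_k\|Q_k^c-Q_k^{c'}\|_\infty=O(K^2\|c-c'\|)$. This proves the Lipschitz bound.

At $c=c'=\mathbf 1$, the product formulas for cosines give $\beta_k=(\lambda^2-1)T_{2(d-k)-1}$. Orthogonality of the Chebyshev polynomials and (5) yield

$$\|v\|/\sqrt2\le\Big\|\sum_kv_kT_{2(d-k)-1}\Big\|_\infty\le(2K+1)^2\|A_{\mathbf 1,\mathbf 1}v\|_\infty.$$

Thus $A_{\mathbf 1,\mathbf 1}$ is a bijection onto $\mathcal W$ with polynomially bounded inverse. The Lipschitz bound extends this to $\mathcal N\times\mathcal N$, proving (6).

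### B. Proof of Lemma 1

Consider two experts with laws $P,\tilde P$ and generating functions $F,\tilde F$. Let $R,\tilde R$ be the monic characteristic polynomials of their matrices, and write $F-\tilde F=W/(R\tilde R)$ with $W$ a polynomial.

Define $R^\sharp(\lambda)=\prod_\mu(1-\lambda\mu)$, where $\mu$ runs over the zeros of $R$. This polynomial has no zeros in the closed unit disc, and $|R^\sharp|=|R|$ on the unit circle. By symmetry of the zeros, $R^\sharp(x)^2=\prod_\mu(1-x^2\mu^2)\le1$ on $[-1,1]$.

Hence $W/(R^\sharp\tilde R^\sharp)$ is analytic on the closed disc. By Parseval's identity, its Taylor coefficients have norm $\|P-\tilde P\|$. Cauchy–Schwarz now gives

$$\sqrt{1-x^2}\,|W(x)|\le\|P-\tilde P\|\qquad(-1<x<1).\tag{$*$}$$

(a) By (4), (6) and the bound on leading coefficients, $W\in\mathcal W$ and $\|W\|_\infty\ge4^{-K}\|c-c'\|/\mathrm{poly}$. By (5), a point $x$ where $|W|$ is largest has $1-x^2\ge(2K+1)^{-2}$. Apply $(*)$ there.

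(b) Take $F=F_{\mathbf 1}$, so that $R=2^{-K}T_d$. Then

$$|W(\lambda_j)|=2^{-K}\sin\alpha_j\,|\tilde R(\lambda_j)|.$$

The polynomial $\tilde R$ is monic of degree $d'\in[1,K]$, so its coefficient of $T_{d'}$ is $2^{1-d'}$. Discrete orthogonality of $T_0,\dots,T_K$ at the nodes $\lambda_j$ gives $\frac1d\sum_j\tilde R(\lambda_j)^2\ge2^{1-2d'}\ge4^{-K}$. Apply $(*)$ at a node with $|\tilde R(\lambda_j)|\ge2^{-K}$, and use $\sin\alpha_j\ge1/d$. ∎

### C. Proof of Lemma 2

For $0\le s<\infty$, define

$$\omega(\lambda)=4^K(1-\lambda^2)\prod_{j=2}^{d-1}(1-\lambda\lambda_j)^2,\qquad G_s(\lambda)=\frac s\lambda+\frac1d\sum_{j=1}^d\frac{\omega(\lambda_j)}{\lambda-\lambda_j},$$

$$F^s=F_{\mathbf 1}-\frac{\omega}{T_d^2\,G_s},$$

and put $F^\infty=F_{\mathbf 1}$. The polynomial $\omega$ is even, is positive on $(-1,1)$, and has degree at most $2d-2$. Thus $F^s$ is odd, vanishes at infinity, and satisfies $F^s(1)=1$.

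**Each $F^s$ comes from an expert.** The residues of $G_s$ are positive. Its zeros are therefore real and simple, one between each pair of consecutive poles, and $G_s'<0$ at each. At such a zero, $F^s$ has a simple pole with residue $-\omega/(T_d^2G_s')>0$.

At $\lambda_j$, the subtracted term has residue $d/T_d'(\lambda_j)^2=\rho_j$, which cancels the pole of $F_{\mathbf 1}$. The only exception is $\lambda_j=0$ with $s>0$. There $F^s$ keeps the positive residue $\rho_js/(s+\omega(0)/d)$.

We can now count the poles of $F^s$.

- If $s=0$, they are the $d-1$ zeros of $G_0$.
- If $s>0$ and $d$ is even, they are the $d$ zeros of $G_s$.
- If $s>0$ and $d$ is odd, they are the $d-1$ zeros of $G_s$ and the origin.

All lie in $[-\lambda_1,\lambda_1]$, and their residues form a symmetric positive measure.

We use the classical correspondence between measures and Jacobi matrices [11]. A symmetric probability measure with exactly $d'$ atoms is the spectral measure at $e_1$ of a symmetric tridiagonal $d'\times d'$ matrix with zero diagonal and positive off-diagonal entries. Call this matrix $J$ and its entries $\sqrt{w_k}$, and put $w_K=0$ when $s=0$. For some $\kappa>0$,

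$$F^s(\lambda)=\kappa\, e_1^\top(\lambda-J)^{-1}e_1=\kappa\sum_X\lambda^{-2Y(X)-1}\prod_kw_k^{\phi_k(X)}\qquad(|\lambda|\ge1).$$

Since $F^s(1)=1$, this is the generating function of the expert with $\theta_k=\log w_k$. Call that expert $c(s)$. It is short when $s=0$.

**The laws are close.** Let $\lambda\in\mathcal A$. Then $|\lambda-\lambda_j|\ge0.4(1-|\lambda_j|)\ge0.2(1-\lambda_j^2)$, so

$$\frac{|1-\lambda\lambda_j|^2}{|\lambda-\lambda_j|^2}=1+\frac{(1-|\lambda|^2)(1-\lambda_j^2)}{|\lambda-\lambda_j|^2}\le1+\frac{30g}{1-\lambda_j^2}.$$

By symmetry, $\sum_j(1-\lambda_j^2)^{-1}=\sum_j(1-\lambda_j)^{-1}=T_d'(1)=d^2$. The product of these ratios is therefore at most $e^{60}$, and

$$|\omega/T_d^2|\le 2e^{60}|\lambda^2-\lambda_1^2|^{-2}\le\mathrm{poly}.$$

For real $|x|\le1$, symmetry gives $\omega(x)\ge4^K(1-x^2)^d$. Some node has $|\lambda_j|\le\pi/(2d)$, and there $\omega(\lambda_j)\ge4^K/2$. Since $\operatorname{Re}\frac1{1-z}\ge\frac12$ for $|z|<1$,

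$$|G_s(\lambda)|\ge\operatorname{Re}\big(\lambda G_s(\lambda)\big)\ge s+\frac{4^K}{4d}.$$

Hence $|F^s-F_{\mathbf 1}|\le\mathrm{poly}/(s+4^K)$ on $\mathcal A$. Fact (N) gives the stated bound.

**The path is continuous.** On the unit circle, $F^s$ depends continuously on $s\in[0,\infty]$ in the supremum norm. So each probability $P_{c(s)}(y)$ is continuous in $s$. For $1\le y\le K$, the ratio $P_{c(s)}(y)/P_{c(s)}(0)$ equals $w_1\cdots w_y$ plus a polynomial in $w_1,\dots,w_{y-1}$. As $w_1,\dots,w_{K-1}$ are always positive, induction shows that every $w_y$ is continuous.

Finally, $\|J\|\le1-g$ along the path, so $Z=e_1^\top(I-J)^{-1}e_1$ is smooth in the entries of $J$ there. Hence $c_k=\frac12\sqrt{w_k}\,\partial\log Z/\partial\sqrt{w_k}$ is continuous. ∎

### D. Proof of Lemma 3

Put $u=c-\bar c$ and $\xi=A_{c,c}^{-1}A_{c,\bar c}u$. By (6), $\|\xi-u\|\le\mathrm{poly}\cdot\|u\|^2$. By (4),

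$$\partial_\xi F_c-(F_c-F_{\bar c})=\big(Q_0^{\bar c}/Q_0^c-1\big)(F_c-F_{\bar c}).$$

By (2) and (N), the $\|\cdot\|_c$ norm of this function is at most $\mathrm{poly}\cdot\|u\|\,\|P_c-P_{\bar c}\|_c$. Enlarging $b_0$ makes the factor $\mathrm{poly}\cdot\|u\|$ at most $1/4$. ∎

### E. Proof of Lemma 4

**Step 1: smoothness.** Let $\Sigma(c)=\mathrm{Cov}_c(\phi)=\partial c/\partial\theta$. Differentiating $\theta_k=\log w_k$ gives, with $v_0=0$,

$$v^\top\Sigma(c)^{-1}v=\sum_{k=1}^K\frac{c_{k-1}c_k}{c_{k-1}+c_k}\Big(\frac{v_k}{c_k}-\frac{v_{k-1}}{c_{k-1}}\Big)^2.\tag{7}$$

On the ball $B=\{\|c-\mathbf 1\|\le1/2\}$, the matrices $\Sigma^{\pm1}$ and their first derivatives are therefore bounded by $\mathrm{poly}$. We also have $\|\phi\|\le Y$ and

$$\nabla_\theta\log P_c(y)=\mathbb E_c[\phi\mid y]-c,\qquad\nabla_\theta\mathbb E_c[\phi\mid y]=\mathrm{Cov}_c(\phi\mid y).$$

So on $B$ the first two $c$-derivatives of $\log P_c(y)$, and the first derivative of $\mathbb E_c[\phi\mid y]$, are at most $\mathrm{poly}\cdot(1+y)^2$.

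By Cauchy–Schwarz, (3) and $\delta\le1$, the first six moments of $P$ are at most $\mathrm{poly}$. Moreover, $V(\bar c)\le\delta^2$. Thus $V$ and its first two derivatives are at most $\mathrm{poly}$ on $B$.

Multiply $V$ by a smooth nonnegative cutoff that is supported inside $B$ and equals $1$ on $\|c-\mathbf 1\|\le1/4$. The result $\tilde V$ is nonnegative, with Hessian at most $\mathrm{poly}$ on all of $\mathbb R^K$. Any such function satisfies

$$\|\nabla\tilde V\|^2\le\mathrm{poly}\cdot\tilde V,\qquad\tilde V(c)\le2\tilde V(\bar c)+\mathrm{poly}\cdot\|c-\bar c\|^2.\tag{8}$$

Write $\langle v,v'\rangle=v^\top\Sigma(\bar c)^{-1}v'$ and $|v|^2=\langle v,v\rangle$. Our potential is

$$\Phi_i(c)=|c-\bar c|^2+\tau_i\tilde V(c).$$

The norms $|\cdot|$ and $\|\cdot\|$ agree up to polynomial factors. After dividing $r$ by such a factor, it suffices to bound the probability that $\Phi_i(c^i)>r^2$ for some $i\le N$.

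**Step 2: the mean update.** Suppose that $c=c^{i-1}$ satisfies $\Phi_{i-1}(c)\le r^2$. Write $u=c-\bar c$ and $\eta=\eta_i$, and put

$$H=\sum_yP(y)\,\mathbb E_c[\phi\mid y]-c=-\Sigma(c)\nabla V(c),\qquad c^+=c+\eta H.$$

By (8), both $\|u\|$ and $\|H\|$ are at most $\mathrm{poly}\cdot r$. For $b$ large, the segment from $c$ to $c+H$ lies in $\mathcal N$, and $\Sigma^{-1}\succeq\frac12\Sigma(\bar c)^{-1}$ along it.

Jensen's inequality gives the usual EM bound $V(c')-V(c)\le\ell(c)-\ell(c')$, where

$$\ell(c')=\theta(c')\cdot(c+H)-\log Z(\theta(c')).$$

The derivative of $\ell(c+tH)$ in $t$ is $(1-t)H^\top\Sigma(c+tH)^{-1}H$. Integrating over $[0,\eta]$,

$$V(c^+)\le V(c)-\tfrac\eta4|H|^2.\tag{9}$$

Take $\xi$ from Lemma 3, and let $D=\|P_c-P\|_c$. Then $V(c)\le D^2$ and $\|P_c-P_{\bar c}\|_c\le D+\delta$. Since $\sum_y\partial_\xi P_c(y)=0$,

$$\xi\cdot\nabla V(c)=\sum_y\frac{(P_c(y)-P(y))\,\partial_\xi P_c(y)}{P_c(y)}\ge D^2-D\delta-\tfrac14D(D+\delta)\ge\tfrac12V(c)-2\delta^2.$$

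Now $\xi^\top\Sigma(c)^{-1}H=-\xi\cdot\nabla V(c)$, and $\|\Sigma(\bar c)^{-1}u-\Sigma(c)^{-1}\xi\|\le\mathrm{poly}\cdot\|u\|^2$. Hence, for some $M\le\mathrm{poly}$,

$$\langle u,H\rangle\le-\tfrac12V(c)+2\delta^2+M|u|^2|H|.\tag{10}$$

Combine (9) and (10), using $\eta^2\le\eta$ and $\tau_i=\tau_{i-1}+\eta\ge8$. The terms $\eta V(c)$ cancel, and

$$\begin{aligned}\Phi_i(c^+)-\Phi_{i-1}(c)&\le4\eta\delta^2+\eta\Big(2M|u|^2|H|-\frac{\tau_i}8|H|^2\Big)\\&\le4\eta\delta^2+8M^2r^4\,\frac{\eta}{\tau_i}.\end{aligned}\tag{11}$$

**Step 3: noise and recomputation.** Write $c^i=c^++\eta\zeta+e$, where $\zeta$ is the centered sample mean in (1) and $e$ is the effect of recomputation. Given the past, $\zeta$ has mean zero and $\mathbb E\|\zeta\|^2\le\mathrm{poly}/m_i$.

If $m_i>1$, then $e=0$. If $m_i=1$, every point $c'$ used in an E-step satisfies $\|c'-c\|\le\eta(Y+\|c\|)$. Furthermore,

$$\|\mathbb E_{c'}[\phi\mid Y]-\mathbb E_c[\phi\mid Y]\|\le\mathrm{poly}\cdot(1+Y)^2\|c'-c\|.$$

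This follows from Step 1 when $\|c'-c\|\le1/4$, and from the trivial bound $2Y$ otherwise. Hence $\|e\|\le\mathrm{poly}\cdot\eta^2(1+Y)^3$. In both cases, $\mathbb E\|e\|$ and $\mathbb E\|e\|^2$ are at most $\mathrm{poly}\cdot\eta^2/m_i$.

The gradient of $\Phi_i$ at $c^+$, and its Hessian everywhere, are at most $\mathrm{poly}\cdot\tau_i$. Taylor's theorem gives

$$\mathbb E[\Phi_i(c^i)\mid\text{past}]\le\Phi_i(c^+)+\mathrm{poly}\cdot\tau_i\eta_i^2/m_i.\tag{12}$$

**Step 4: stopping.** Let $\sigma$ be the first $i\le N$ with $\Phi_i(c^i)>r^2$, or $N$ if there is none. Sum (11) and (12) up to $\sigma$. Use (8) for the initial value, and note that $\sum_{i\le N}\eta_i/\tau_i\le\log\tau_N$. This gives

$$\mathbb E\,\Phi_\sigma(c^\sigma)\le\mathrm{poly}\cdot\big(\|c^0-\bar c\|^2+\delta^2\tau_N+\nu+r^4\log\tau_N\big).$$

The potential is nonnegative, so Markov's inequality completes the proof. ∎

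### F. Proofs of the theorems

Throughout, $a\ge2b+2$, so that $\mathcal C_a\subset\mathcal N$. Since $\|c(0)-\mathbf 1\|\ge1$, Lemma 2 and the intermediate value theorem give an expert $c^*=c(s)$ with $\|c^*-\mathbf 1\|=K^{-a}$.

**Proof of Theorem 1.** Without occlusion, the empirical feature expectation has mean squared error $\operatorname{tr}\Sigma(c_E)/n\le\mathrm{poly}/n$. This proves (i).

By Lemma 2, $\mathrm{KL}(P_{c(s)}\|P_{\mathbf 1})\le\mathrm{poly}\cdot16^{-K}$. A test with both error probabilities at most $1/4$ requires total variation at least $1/2$ between the sample laws. By Pinsker's inequality, it needs $n\ge16^K/\mathrm{poly}$. Taking $s=0$ gives the lower bound in (iii). A successful learner distinguishes $c^*$ from $\mathbf 1$, which gives the lower bound in (ii).

The full empirical histogram has mean squared error at most $1/n$. By Lemma 1(b), it suffices to reject the uniform expert when this histogram is farther than $4^{-K}/(2d^2)$ from $P_{\mathbf 1}$. This gives the upper bound in (iii).

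For the truncated histogram, (3) gives $\mathbb E\|\hat P-P_{c_E}\|^2\le1/n+\mathrm{poly}\cdot e^{-K^2}$. The counting learner's output $\hat c$ satisfies $\|P_{\hat c}-P_{c_E}\|\le2\|\hat P-P_{c_E}\|$. Lemma 1(a) and Markov's inequality give the upper bound in (ii). ∎

**Step sizes of incremental LME.** We have $\eta_1=1$ and $\eta_i\le\log(n_i/n_{i-1})$ for $i\ge2$. For all session sizes, therefore,

$$\tau_i\le9+\log\frac{n_i}{m_1},\qquad \nu\le\frac9{m_1}+\int_{m_1}^\infty\frac{9+\log(x/m_1)}{x^2}\,dx=\frac{19}{m_1}.\tag{13}$$

If $m_i=1$ for all $i\ge2$, then also $\tau_i\ge\log(n_i/m_1)$.

**Proof of Theorem 2.** Let $N$ be the last session with $n_N\le\exp(16^K/K^C)$. Apply Lemma 4 with $\bar c=c^0=\mathbf 1$, $P=P_{c(0)}$ and $r=1/(K^2L)$. Lemma 2 allows $\delta^2=\mathrm{poly}\cdot16^{-K}$. By (13),

$$\delta^2\tau_N+\nu\le\mathrm{poly}\cdot K^{-C},\qquad\log\tau_N\le3K.$$

For $C$ large, the exceptional probability is at most $1/K$. Both conclusions follow because $r\le1/K$. ∎

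**Proof of Theorem 3.** For the lower bound, repeat the last proof with $P=P_{c^*}$ and $r=K^{-a}/2$. Take $C$ large in terms of $a$. With probability at least $3/4$, every estimate with $n_i\le\exp(16^K/K^C)$ is within $K^{-a}/2$ of $\mathbf 1$. It is then at distance at least $K^{-a}/2$ from $c^*$, so the learner does not succeed.

For the upper bounds, let $c_E\in\mathcal C_a$. Apply Lemma 4 with $\bar c=c_E$, $\delta=0$ and $r=K^{-a/2}$. Put $t=16^KK^{C'}$, and suppose that

$$t\le\tau_N\le2t,\qquad\nu\le K^{-2a}.\tag{14}$$

The exceptional probability is at most $LK^{-a}(2+3K)\le1/4$. Outside that event, $c^N\in\mathcal N$ and $V(c^N)\le1/t$. Lemma 1(a) and Pinsker's inequality give

$$\|c^N-c_E\|^2\le\mathrm{poly}\cdot16^KV(c^N)\le\mathrm{poly}\cdot K^{-C'}.$$

So the learner succeeds once $C'$ is large in terms of $a$. It remains to arrange (14).

For (i), take the first $N$ with $\tau_N\ge t$. For $C$ large, (13) gives $\nu\le K^{-2a}$, and $n_N\le m_1e^{t+1}\le\exp(16^KK^C)$.

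For (ii), take $\eta=K^{-2a}/(4t^2)$ and $N=\lceil t/\eta\rceil$. Then $t\le\tau_N\le2t$ and $\nu\le\tau_N^2\eta\le K^{-2a}$. The number of trajectories is $N\le5t^3K^{2a}\le16^{3K}K^C$. ∎
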